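\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bmm}{\overline{m}}
\bmdefine{\Ba}{a}
\bmdefine{\Bb}{b}
\bmdefine{\Bc}{c}
\bmdefine{\Be}{e}
\bmdefine{\Bs}{s}
\bmdefine{\Bt}{t}
\bmdefine{\Bx}{x}
\bmdefine{\By}{y}
\bmdefine{\Bz}{z}

\title{Markov Bases for Diagonal Effects in Group-Indexed Contingency Tables and Tricolored Sum-Free Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the categories of a square contingency table are the elements of a finite abelian group $G$, the cells fall into $|G|$ diagonals, and each diagonal may be given its own parameter. The conditional test of this model calls for a Markov basis for tables with fixed row sums, column sums and diagonal sums. For a single diagonal, moves of degree at most four are known to suffice. We show that for all diagonals the required degree is $\exp(m(G)^{1+o(1)})$ as $|G|\to\infty$, where $m(G)$ is the largest size of a tricolored sum-free set in $G$. The supremum of the required degree over tables of all dimensions is the phylogenetic complexity $\phi(G)$ of Sturmfels and Sullivant. We prove that $\log\phi(G)=O(|G|\log^3|G|)$ for every finite abelian group, and that $\log\phi(G)=m(G)^{1+o(1)}$ if $G$ has exponent $|G|^{o(1)}$ or rank $o(\log|G|)$. In particular $\log\phi(\Z_n)=n^{1+o(1)}$, whereas $(\log\phi(\Z_3^k))^{1/k}$ converges to the constant $2.755\ldots$ of the Ellenberg--Gijswijt bound for cap sets.
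\end{abstract}

\section{Introduction}

This paper is concerned with the size of the moves needed for a conditional test of diagonal effects. Following \citet{ds}, such a test can be carried out by a Markov chain on the tables with the observed sufficient statistic, once a Markov basis is available. \citet{hty} found a Markov basis of degree four for two-way tables with fixed row sums, column sums and main diagonal sum. They proposed studying other patterns of cells and tables of higher dimension. For other subtable sums see \citet{subtable} and \citet{ot}.

We fix the sums along all the diagonals. Models with a parameter for each diagonal go back at least to \citet{goodman}. We take the categories to be the elements of a finite abelian group $G$, and a diagonal to be the set of cells $(i,j)$ with a given value of $i-j$. For months of birth and death $G=\Z_{12}$. For two raters who answer $k$ binary questions $G=\Z_2^k$, and $i-j$ records the questions on which they disagree.

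This model and its multiway versions have the same toric ideals as the group-based models of phylogenetics on star trees. \citet{ss} defined the \emph{phylogenetic complexity} $\phi(G)$ as the largest degree needed in any of these ideals. They proved $\phi(\Z_2)=2$ and conjectured $\phi(G)\le |G|$. It is also known that $\phi(\Z_3)=3$ \citep{m17} and $\phi(\Z_2^2)=4$ \citep{mv19}. The closest general result is due to \citet{mv}, who proved that $\phi(G)$ is finite, without stating a bound. They singled out the case of two-way tables as the first one to understand.

We show that the degree is governed by a quantity from additive combinatorics. Let $m(G)$ be the largest size of a tricolored sum-free set in $G$. In terms of tables, it is the largest number of cells in distinct rows, columns and diagonals such that no further cell has its row, its column and its diagonal among theirs. For tables of any fixed dimension and all abelian groups, we prove that the logarithm of the required degree is $m(G)^{1+o(1)}$ as $|G|\to\infty$. The same formula holds for $\log\phi(G)$ if $G$ has exponent $|G|^{o(1)}$ or rank $o(\log|G|)$, and it holds for the groups $\Z_q^k$ however $q^k$ tends to infinity. For every $G$ we obtain $\log\phi(G)=O(|G|\log^3|G|)$.

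The lower bound rules out $\phi(G)\le|G|$ for large groups. The main work lies in the matching upper bound, which says that a move of large degree can be needed only if $G$ contains a large sum-free set. It allows the polynomial method of \citet{clp} and \citet{eg} to be applied to Markov bases.

The model is defined in Section \ref{sec:model}, and Section \ref{sec:prelim} collects facts on Markov bases and sum-free sets. The main theorems are stated in Section \ref{sec:main}. We prove the lower bound in Section \ref{sec:lower} and the upper bounds in Sections \ref{sec:upper} and \ref{sec:dim}. Section \ref{sec:ex} gives examples and Section \ref{sec:remarks} contains some remarks.

\section{The diagonal effects model for tables indexed by a group}
\label{sec:model}

Let $G$ be an abelian group of order $n\ge3$. For an $n\times n$ table with rows and columns indexed by $G$, consider the model
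\begin{equation}\label{eq:model}
\log p_{ij}=\mu+\alpha_i+\beta_j+\gamma_{i-j}.
\end{equation}
The common diagonal effect model of \citet{hty} is the submodel with $\gamma_g=0$ for $g\ne0$. The sufficient statistic of (\ref{eq:model}) consists of the row sums, the column sums and the $n$ diagonal sums.

If we write the cell $(i,j)$ as $(i,-j,j-i)$, the three kinds of sums play the same role. More generally, for $r\ge3$ let $[r]=\{1,\dots,r\}$ and take as the set of cells
\[
\mathcal I=\{u=(u_1,\dots,u_r)\in G^r \mid u_1+\dots+u_r=0\}.
\]
Put $d=rn$, and let $\Be_{l,g}$, $l\in[r]$, $g\in G$, be the unit vectors of $\Z^d$. The sufficient statistic of a table $\Bx=\{x_u\}_{u\in\mathcal I}$ is
\[
\Bt(\Bx)=\sum_{u\in \mathcal I}x_u\Ba(u),\qquad \Ba(u)=\sum_{l=1}^r\Be_{l,u_l}.
\]
Thus $\Bx$ is an $(r-1)$-way table, and we fix its one-way marginals and its sums over the sets $u_1+\dots+u_{r-1}=g$. The case $r=3$ is (\ref{eq:model}). We often regard a table of sample size $N$ as a list of $N$ cells, its \emph{observations}.

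We write $k(G)$ for the rank of $G$, i.e., the least number of cyclic factors, and $e(G)$ for its exponent. The Davenport constant $D(G)$ is the least $D$ such that every sequence of $D$ elements of $G$ has a nonempty subsequence with sum zero. We use
\begin{equation}\label{eq:dav}
D(G)\le n,\qquad D(G)\le e(G)(1+\log n).
\end{equation}
The first bound is elementary. For the second see \citet[Theorem 1.1]{agp}. All constants implied by $O(\cdot)$ are absolute.

\section{Preliminaries on Markov bases and sum-free sets}
\label{sec:prelim}

A \emph{fiber} is the set of all tables with a given value of $\Bt$. A \emph{move} is an integer array $\Bz$ with $\Bt(\Bz)=0$, and its \emph{degree} is the sum of its positive entries. A set of moves is a \emph{Markov basis} if any two tables in a fiber can be joined, inside the fiber, by adding and subtracting these moves. Let $\phi(G,r)$ be the least $M$ such that the moves of degree at most $M$ form a Markov basis, and let $\phi(G)=\sup_r\phi(G,r)$. This is the notation of \citet{mv}. The fibers in which $u_4=\dots=u_r=0$ for all observations show that $\phi(G,r)\ge\phi(G,3)$. Also $\phi(G,3)\ge2$, because $n^2>3n-2$.

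We call two tables \emph{linked} if they are joined by a sequence of tables in their fiber in which consecutive tables have an observation in common. The following criterion is standard.

\begin{lemma}\label{lem:link}
Let $M\ge1$. Then $\phi(G,r)\le M$ if and only if any two tables of sample size $N>M$ in the same fiber are linked.
\end{lemma}

\begin{proof}
A move of degree less than $N$ leaves an observation in place. For the converse, remove a common observation from two consecutive tables and use induction on $N$.
\end{proof}

A list of pairs $(g_t,h_t)\in G^2$ is a \emph{tricolored sum-free set} if
\begin{equation}\label{eq:coin}
g_t+h_{t'}=g_{t''}+h_{t''}
\end{equation}
holds only for $t=t'=t''$. It is a \emph{border} tricolored sum-free set if there are real weights $\omega_t,\omega'_t$ such that every other solution of (\ref{eq:coin}) satisfies
\[
\omega_t+\omega'_{t'}>\omega_{t''}+\omega'_{t''}.
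\]
These are the notions of \citet[Section 3]{bcc}, with the third component $-g_t-h_t$ omitted. Let $m(G)\le\bmm(G)$ be the largest sizes of such lists. Taking products of lists shows that both functions are supermultiplicative under direct products. We have $m(G)\le n$, since the $g_t$ are distinct. Moreover
\begin{equation}\label{eq:easy}
m(G)\ge \tfrac12\lfloor\sqrt{n/2}\rfloor,\qquad \bmm(G)\ge 2^{-k(G)}n.
\end{equation}
For the first inequality take $M=\lfloor\sqrt{n/2}\rfloor$ random pairs and delete one pair for each nontrivial solution of (\ref{eq:coin}). The expected number of deletions is at most $M^3/n\le M/2$. For the second, use in each cyclic factor $\Z_N$ the pairs $(t,t)$, $0\le t<N/2$, with $\omega_t=\omega'_t=t^2$.

Our lower bound involves $m$ and our upper bounds involve $\bmm$, so we need to compare them.

\begin{lemma}\label{lem:border}
As $n\to\infty$, $\bmm(G)\le m(G)\,n^{o(1)}$ uniformly over abelian groups of order $n$.
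\end{lemma}

\begin{proof}
For a fixed group $E$ the limit $\Theta(E)=\lim_t m(E^t)^{1/t}$ exists by supermultiplicativity. As in \citet[Lemma 3.4]{bcc}, we have $\bmm(E)\le\Theta(E)$. Indeed, in the $t$-th power of a border set of size $s$, the index words with a given composition have constant weights and hence form a sum-free set. Some composition has at least $s^t/(t+1)^s$ words. Applying this inequality to $E^t$ gives $\bmm(E^t)\le\Theta(E)^t$.

Write $G\preceq G'$ if there is a map $\psi:G\to G'$ such that $\psi(a)+\psi(b)=\psi(a')+\psi(b')$ implies $a+b=a'+b'$. This relation is compatible with direct products, and $m$ and $\bmm$ are monotone for it. For $q\ge2$ we have
\[
\Z_{2q}^{j'}\preceq\Z_N\preceq\Z_{2q}^{j},\qquad j'=\lfloor\log_{4q}N\rfloor,\quad j=\lceil\log_qN\rceil.
\]
On the left we read residues as digits in base $4q$, and on the right we take digits in base $q$.

Fix $\epsilon>0$ and choose $q$ with $q^\epsilon\ge4$. Then $(2q)^{j-j'}\le4q^2N^\epsilon\le N^{2\epsilon}$ for all $N\ge N_0$, where $N_0\ge2q$ depends only on $\epsilon$. Replace each cyclic factor of $G$ of order at least $N_0$ in these two ways. We obtain $G^-\preceq G\preceq G^+$, where $G^-$ is a subgroup of $G^+$ of index at most $n^{2\epsilon}$, $|G^-|\le n$, and $G^+$ is a product of cyclic groups of order at most $N_0$.

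Let $t=\lfloor\epsilon\log n/\log(N_0!)\rfloor$, and round the multiplicity of each factor of $G^+$ up to a multiple of $t$. This embeds $G^+$ with index at most $n^\epsilon$ in a group $E^t$. For large $n$ the order of $E$ is bounded in terms of $\epsilon$, and $t\to\infty$. Hence $\Theta(E)^t\le n^\epsilon m(E^t)$ for large $n$.

Finally, passing to a subgroup of index $I$ divides $m$ by at most $I^2$: keep the pairs in the most popular pair of cosets and translate them. Therefore
\[
\bmm(G)\le\bmm(E^t)\le n^\epsilon m(E^t)\le n^{7\epsilon}m(G^-)\le n^{7\epsilon}m(G).\qedhere
\]
\end{proof}

\section{The degree of Markov bases for the diagonal effects model}
\label{sec:main}

We first state bounds which hold without any assumption on the structure of $G$.

\begin{theorem}\label{thm:bounds}
There are absolute constants $C_1,C_2>0$ such that, for every abelian group $G$ of order $n\ge3$ and every $r\ge3$,
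\[
\log\phi(G,r)\ge C_1\,\frac{m(G)}{k(G)^4}
\]
and
\[
\log\phi(G,r)\le C_2\min\bigl\{\,r\,\bmm(G)\log n,\ \ D(G)^3\,\bmm(G)\log^2n,\ \ n\log^3n\,\bigr\}.
\]
In particular the last two bounds hold for $\log\phi(G)$.
\end{theorem}

The proof occupies Sections \ref{sec:lower}--\ref{sec:dim}. Our main result follows from it.

\begin{theorem}\label{thm:main}
Let $G$ run through finite abelian groups of order $n\to\infty$, and let $r\ge3$ be allowed to depend on $G$.
\begin{enumerate}
\item If $\min\{r,e(G),2^{k(G)}\}=n^{o(1)}$, in particular if $r$ is fixed, then
\[
\log\phi(G,r)=m(G)^{1+o(1)}.
\]
\item If $\min\{e(G),2^{k(G)}\}=n^{o(1)}$, then
\[
\log\phi(G)=m(G)^{1+o(1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $k(G)\le\log_2n$, the lower bound of Theorem \ref{thm:bounds} is $m(G)n^{-o(1)}$. By (\ref{eq:dav}) and (\ref{eq:easy}), the three upper bounds are at most $\bmm(G)n^{o(1)}$ times $r$, $e(G)^3$ and $2^{k(G)}$, respectively. Now apply Lemma \ref{lem:border}, and note that $n^{o(1)}=m(G)^{o(1)}$ by (\ref{eq:easy}).
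\end{proof}

For $G=\Z_q^k$ we have $\min\{q,2^k\}\le2^{\sqrt{\log_2n}}$, so the second statement covers all these groups.

\section{A fiber which needs a move of large degree}
\label{sec:lower}

In this section we prove the lower bound of Theorem \ref{thm:bounds}. It suffices to treat the two-way model (\ref{eq:model}). Each element of a sum-free set will carry a small configuration of cells which doubles the size of a move. Encoding linear equations in three layers of a table is an idea used by \citet{do} for three-way tables. The point here is to fit almost $m(G)$ such configurations into $G$.

Write $G=\Z_{n_1}\times\dots\times\Z_{n_k}$ with $k=k(G)$. We may assume $n\ge10^6k^2$, since otherwise $m(G)/k^4\le10^6$ and the bound follows from $\phi(G,3)\ge2$.

\medskip\noindent
{\bf Step 1} (a box). For suitable $j$ and $n'\le n_j$, the set
\[
Q=\Z_{n_1}\times\dots\times\Z_{n_{j-1}}\times\{0,\dots,n'-1\}\times\{0\}\times\dots\times\{0\}
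\]
has size between $n/(2\cdot10^6k^2)$ and $n/(10^6k^2)$. We have $|Q+Q-Q-Q|\le4|Q|$, and $G$ is covered by at most $2n/|Q|$ translates of $Q$. List $Q$ in counting order, the first coordinate running fastest. The difference of two consecutive elements has the form $(1,\dots,1,0,\dots,0)$, so it takes at most $k$ values.

Take a largest tricolored sum-free set and change the signs of the $h_t$. Keep the pairs in the most popular pair of translates of $Q$, and translate them. We obtain $(g_t,h_t)\in Q^2$, $t=1,\dots,\ell$, with $\ell\ge m(G)/(4\cdot10^6k^2)^2$, such that
\begin{equation}\label{eq:sf}
g_t-h_{t'}=g_{t''}-h_{t''}\quad\Longrightarrow\quad t=t'=t''.
\end{equation}
We number them so that $g_1,\dots,g_\ell$ appear in this order in $Q$.

\medskip\noindent
{\bf Step 2} (a bipartite graph). Every vertex will have a label and a position in $Q$. For each $t$ take seven \emph{row vertices} $p_1^t,p_2^t,p_3^t,q_1^t,q_2^t,s_1^t,s_2^t$ at position $g_t$, and four \emph{column vertices} $c_1^t,\dots,c_4^t$ at position $h_t$. Their labels are their names without the superscript. For each $t$ join them by twelve \emph{main edges}:
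\[
\begin{array}{c|cccc}
\text{vertex}&c_1&c_2&c_3&c_4\\ \hline
\text{neighbors}&p_1,q_1,s_1&p_2,q_2,s_1&p_2,q_1,s_2&p_3,q_2,s_2
\end{array}
\]
We also add paths, called \emph{wires},
\[
p_1^t\to p_1^{t+1},\quad p_3^t\to p_2^{t+1}\quad(1\le t<\ell),\qquad p_1^1\to p_2^1,\qquad p_1^\ell\to p_3^\ell .
\]
A wire of the first kind passes, in order, through one new row vertex with label $w_1$ at each position strictly between $g_t$ and $g_{t+1}$. A wire of the second kind does the same with label $w_2$. The last two wires have no intermediate row vertices. Consecutive row vertices $a,a'$ of a wire are joined through a new column vertex, a \emph{link}. Its position is that of $a$. Its label is the triple formed by the label of $a$, the label of $a'$, and the position of $a'$ minus that of $a$.

A vertex is determined by its label and position. There are at most $9$ row labels and at most $4+8k+2\le14k$ column labels. To each row vertex we assign an ordered pair of \emph{layers}: $(1,2)$ for the labels $p_i,w_i$, $(2,3)$ for $q_i$, and $(3,1)$ for $s_i$.

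\medskip\noindent
{\bf Step 3} (the cells). Choose independent uniform elements $\eta(\lambda)\in G$ for all labels $\lambda$, and $\zeta_1,\zeta_2,\zeta_3\in G$ for the layers. For row labels $\lambda,\lambda'$, column labels $\mu,\mu'$ and layers $b,b'$ with $(\lambda,\mu,b)\ne(\lambda',\mu',b')$, the element
\[
\eta(\lambda)-\eta(\lambda')-\eta(\mu)+\eta(\mu')+\zeta_b-\zeta_{b'}
\]
is uniform on $G$. Since $(378k)^2\cdot4|Q|<n$, we can fix a choice for which none of these elements lies in $Q+Q-Q-Q$.

Let $\pi(v)$ be the position of a vertex $v$, and put $\hat v=\eta(\text{label of }v)+\pi(v)$. For row vertices $a,a'$ and column vertices $c,c'$, the equation
\begin{equation}\label{eq:generic}
(\hat a+\zeta_b)-(\hat c+\zeta_{b'})=\hat a'-\hat c'
\end{equation}
now implies that $b=b'$, that $a$ and $c$ have the labels of $a'$ and $c'$, and that $\pi(a)-\pi(c)=\pi(a')-\pi(c')$. Taking $c=c'$ shows that the rows $\hat a+\zeta_b$ are distinct for distinct $(a,b)$. Likewise the columns $\hat c+\zeta_b$ are distinct. Let
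\[
\Omega=\{(\hat a+\zeta_b,\ \hat c+\zeta_b)\mid ac\text{ is an edge and $b$ is a layer of $a$}\}.
\]
The two cells of an edge lie on one diagonal.

Suppose that the row, the column and the diagonal of a cell all meet $\Omega$. Then the cell is $(\hat a+\zeta_b,\hat c+\zeta_{b'})$ with $b$ a layer of $a$, and (\ref{eq:generic}) holds for some edge $a'c'$. If this is a main edge, (\ref{eq:sf}) gives $ac=a'c'$. If $c'$ is a link, then $c$ is a link with the same label, and $a$ has the label and position of one of the two neighbors of $c$. In both cases the cell is in $\Omega$. Consequently, if one table of a fiber is supported in $\Omega$, then all are. We have also shown that the diagonal of a main edge contains only its own two cells of $\Omega$.

\medskip\noindent
{\bf Step 4} (the moves). Let $\Bz$ be a move supported in $\Omega$. On a main edge it has some value $\xi$ in the first layer and $-\xi$ in the second. The three columns belonging to $c_i^t$ force the three edges at $c_i^t$ to have the same $\xi$. The rows belonging to $q_1^t,q_2^t,s_1^t,s_2^t$ then show that these values for $c_1^t,\dots,c_4^t$ are
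\[
\xi_t,\quad-\xi_t,\quad-\xi_t,\quad\xi_t
\]
for some integer $\xi_t$. So in layer $1$ the main edges contribute $\xi_t,-2\xi_t,\xi_t$ to the rows of $p_1^t,p_2^t,p_3^t$. Add the row sums in layer $1$ along the wire $p_3^t\to p_2^{t+1}$ and subtract the column sums of its links. This gives $\xi_t=2\xi_{t+1}$. Hence $\Bz$ has degree at least $12\cdot2^{\ell-1}$ if $\xi_\ell\ne0$.

There is a move with $\xi_t=2^{\ell-t}$. To define it on the four kinds of wires, give the first edge the value $\xi_t$, $-\xi_t$, $-2\xi_1$, $\xi_\ell$, respectively, and alternate the sign along the wire. Put these values in layer $1$ and their negatives in layer $2$. The row and column sums vanish, and the diagonal sums vanish edge by edge.

The positive and negative parts of this move lie in a fiber supported in $\Omega$. To connect them, a Markov basis must contain a move supported in $\Omega$ with $\xi_\ell\ne0$. Thus $\phi(G,3)\ge2^\ell$, which proves the lower bound. \qed

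\section{Upper bounds from the faces of the marginal cone}
\label{sec:upper}

In this section we prove
\begin{equation}\label{eq:upper}
\log\phi(G,r)=O\Bigl(\min\bigl\{r\,\bmm(G)\log d,\ D(G)^3\,\bmm(G)\log^2d,\ n\log^3d\bigr\}\Bigr).
\end{equation}

A \emph{face} is a nonempty set $F=\{u\in\mathcal I\mid f(\Ba(u))=0\}$, where $f$ is a linear form which is nonnegative on all $\Ba(u)$, $u\in\mathcal I$. We allow $F=\mathcal I$. Let $\Z F$ be the lattice generated by $\Ba(u)$, $u\in F$. For each facet of the cone spanned by the $\Ba(u)$ we fix a defining form, scaled so that its least positive value on these vectors is $1$. We call these the \emph{facet forms}. We write $|\cdot|$ for the $L_1$-norm of a vector.

\begin{lemma}\label{lem:K}
Suppose that a positive integer $K$ has the following properties.
\begin{enumerate}
\item[(a)] Every facet form satisfies $f(\Ba(u))\le K$ for all cells $u$.
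\item[(b)] Every face $F$ has a subset $F_0$ of at most $K$ cells such that each $\Bs\in\Z F$ with $|\Bs|\le rd$ equals $\sum_{u\in F_0}\lambda_u\Ba(u)$ for some integers $|\lambda_u|\le K$.
\end{enumerate}
Then $\phi(G,r)\le3d^2K^4$.
\end{lemma}

\begin{proof}
Put $L=3K^3$, and let $\Bx,\By$ be tables in one fiber with sample size $N>d^2KL$. As long as some facet form is positive on at least one but fewer than $L$ of the remaining observations of $\Bx$, delete these observations. Each step lowers the dimension of the span of the remaining vectors $\Ba(u)$. So we stop at a nonempty table $\Bx'$ after deleting at most $dL$ observations.

Let $F$ be the face cut out by the facet forms which vanish on $\Bx'$. At most $d$ of them suffice to cut it out. Their sum is at least $1$ on each cell outside $F$, and at most $d^2KL$ at $\Bt(\Bx)=\Bt(\By)$. Hence $\By$ has an observation $v\in F$. Take an observation $w$ of $\Bx'$ and put
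\[
\Bc=\Bt(\Bx')-\Ba(v)-\Ba(w)-K\sum_{u\in F_0}\Ba(u)\ \in\Z F.
\]
A facet form either vanishes on $F$ or is at least $L-2K-K^3\ge0$ at $\Bc$. Therefore $\Bc$ lies in the cone spanned by $\Ba(u)$, $u\in F$. By Carath\'eodory's theorem, $\Bc=\sum_{u\in F}\mu_u\Ba(u)$ with $\mu_u\ge0$ and at most $d$ nonzero terms. Apply (b) to $\Bs=\Bc-\sum\lfloor\mu_u\rfloor\Ba(u)$. This gives
\[
\Bt(\Bx')=\Ba(v)+\Ba(w)+\sum_{u\in F}\lfloor\mu_u\rfloor\Ba(u)+\sum_{u\in F_0}(K+\lambda_u)\Ba(u),
\]
with nonnegative integer coefficients. After restoring the deleted observations we have a table in the fiber which contains both $v$ and $w$. So $\Bx$ and $\By$ are linked, and Lemma \ref{lem:link} applies.
\end{proof}

To estimate $K$ we describe each face by a matrix which is close to the incidence matrix of a signed graph. We say that a finite family of integer vectors has \emph{width} at most $\tau$ if one can delete coordinates and vectors, at most $\tau$ in total, so that every remaining vector has norm at most $2$. A \emph{circuit} of the family is a nonzero linear dependency with minimal support and coprime integer coefficients.

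\begin{lemma}\label{lem:circuit}
Let $\Delta\ge2$ and $\tau\ge1$. Consider a family of integer vectors with at most $\Delta$ coordinates, norms at most $\Delta$, and width at most $\tau$. Then the coefficients of its circuits are at most $\Delta^{O(\tau)}$ in absolute value.
\end{lemma}

\begin{proof}
Let the $h$ vectors in the support of a circuit be the columns of a matrix. Its rank is $h-1\le\Delta$. After the deletions the rank is at least $h-1-\tau$. So there is a nonsingular square submatrix $P$, possibly empty, of at least this order, whose columns have norm at most $2$.

We recall why the entries of $P^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. The $j$-th row $\xi$ of $P^{-1}$ spans the line orthogonal to all columns of $P$ except the $j$-th. Each orthogonality condition reads $\xi_i=0$ or $\xi_i=\pm\xi_{i'}$, so the vector of signs of $\xi$ lies on the same line. Its product with the $j$-th column is $1$ or $2$, which gives the claim.

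Use the rows of $P$ to express the coefficients of its columns in terms of the others, of which there are at most $\tau+1$. Substitute into all the equations and multiply by $2$. We get an integer system in these unknowns with entries $\Delta^{O(1)}$, whose solutions form a line. Cramer's rule gives a nonzero integer solution of size $\Delta^{O(\tau)}$. Twice this solution extends to an integer dependency of size $\Delta^{O(\tau)}$, and this is a multiple of the circuit.
\end{proof}

Translation by a cell permutes the cells and the coordinates of $\Z^d$. So it suffices to consider faces $F$ which contain the cell $0$. For $u\in G^r$ put
\[
\Bb(u)=\sum_{l:\,u_l\ne0}\Be_{l,u_l}\in\Z^{V_0},\qquad V_0=[r]\times(G\setminus\{0\}).
\]
Let $f$ define $F$. Subtracting $f(\Be_{l,0})$ from each $f(\Be_{l,g})$ does not change the values on cells, because $f(\Ba(0))=0$. We may therefore assume $f(\Ba(u))=f(\Bb(u))$.

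A \emph{presentation} of $F$ consists of a set $V\supset V_0$ of at most $d^4$ \emph{generators}, a linear map $\nu:\Z^V\to\Z^{V_0}$ which is the identity on $\Z^{V_0}$, and a finite family $\cR\subset\Z^V$ of \emph{relations}, such that
\begin{itemize}
\item $\Bb(u)\in\Z\cR$ for all $u\in F$;
\item each $\rho\in\cR$ has $|\rho|\le d^4$, and $\nu(\rho)$ is a sum of at most $d^4$ vectors $\pm\Bb(u)$ with $u\in F$.
\end{itemize}
Its width is the width of $\cR$.

\begin{lemma}\label{lem:pres}
Let $\tau\ge1$. If every face containing $0$ has a presentation of width at most $\tau$, then $\phi(G,r)\le d^{O(\tau)}$.
\end{lemma}

\begin{proof}
We verify the conditions of Lemma \ref{lem:K} with $K=d^{O(\tau)}$. Note that adding a vector to a family raises its width by at most one.

For (a), let the facet form $f$ define $F$, and let $u,v$ be cells outside $F$ with $f(\Bb(v))=1$. Since $F$ is a facet, $\Bb(u)$ is in the linear span of $\cR$ and $\Bb(v)$. So the family formed by $\cR$, $\Bb(u)$ and $\Bb(v)$ has a circuit involving $\Bb(u)$. The form $f\circ\nu$ vanishes on $\cR$. Applying it to the circuit gives $pf(\Bb(u))+p'=0$, with integers $p\ne0$ and $|p'|\le d^{O(\tau)}$ by Lemma \ref{lem:circuit}.

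For (b), a maximal linearly independent subfamily of $\cR$ generates a sublattice of $\Z\cR$ of index at most $(d^4)^{d^4}$, by Hadamard's inequality. Adding a relation outside the current sublattice at least halves the index. Hence some $\cR'\subset\cR$ of size $d^{O(1)}$ generates $\Z\cR$. Let $F_0$ consist of $0$ and the cells used to express $\nu(\rho)$ for $\rho\in\cR'$.

Given $\Bs$ as in (b), let $\bar\Bs$ be its restriction to $V_0$. Write $\bar\Bs$ as an integer combination of $\cR'$ with coefficient vector of least norm. This is a dependency in which $\bar\Bs$ has coefficient $-1$. It is a positive combination of at most $|\cR'|+1$ circuits whose signs agree with its own \cite[Chapter 4]{st}. A circuit which involves $\bar\Bs$ has multiplier at most $1$. So has every other circuit, since otherwise we could subtract it and reduce the norm. By Lemma \ref{lem:circuit} the coefficients are at most $d^{O(\tau)}$.

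Applying $\nu$ gives $\bar\Bs=\sum_{u\in F_0}\lambda_u\Bb(u)$ with $|\lambda_u|\le d^{O(\tau)}$. The vector $\Bs-\sum\lambda_u\Ba(u)$ is supported on the coordinates $(l,0)$, and its entries there are equal. So it is an integer multiple of $\Ba(0)$, again of size at most $d^{O(\tau)}$.
\end{proof}

We construct presentations by exchanging parts of cells. For $A\subset[r]$ let $u_A$ agree with $u$ on $A$ and vanish elsewhere, and let $\sigma_A(u)=\sum_{l\in A}u_l$. Then
\begin{equation}\label{eq:exch}
u,v\in F,\quad\sigma_A(u)=\sigma_A(v)\quad\Longrightarrow\quad v_A+u_{A^c}\in F.
\end{equation}
Indeed, $v_A+u_{A^c}$ and $u_A+v_{A^c}$ are cells, and their vectors add up to $\Ba(u)+\Ba(v)$.

Our additional generators are symbols $[A,g]$, where $g=\sigma_A(v)$ for some $v\in F$. We fix one such $v$ and set $\nu[A,g]=\Bb(v_A)$. By (\ref{eq:exch}), for each $u\in F$,
\begin{equation}\label{eq:nu}
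\nu[A,\sigma_A(u)]-\Bb(u_A)=\Bb(w)-\Bb(u)\quad\text{for some }w\in F.
\end{equation}
Sum-free sets enter in the next lemma.

\begin{lemma}\label{lem:sumfree}
Every face containing $0$ has a presentation of width at most $3J\,\bmm(G)$, where $J=\min\{r,\ D^2\lceil D\log_2r\rceil\}$ and $D=D(G)$.
\end{lemma}

\begin{proof}
We say that a partition of $[r]$ \emph{separates} $u$ if each block contains at most one nonzero coordinate of $u$. We first choose partitions, with at most $J$ blocks in total, such that the vectors $\Bb(u)$ of the separated cells of $F$ generate those of all cells of $F$.

If $J=r$, take the partition into singletons. Otherwise, as in \citet{m13}, split the support of $u\in F$ into zero-sum sets $S$ of size at most $D$. Then $\Bb(u)=\sum_S\Bb(u_S)$, and $u_S\in F$ by (\ref{eq:exch}) applied to $u$ and $0$. We separate such cells by color-coding \citep{ayz}. A random coloring with $D^2$ colors is injective on a given set of size at most $D$ with probability greater than $1/2$. There are at most $r^D$ nonempty sets of this size, so $\lceil D\log_2r\rceil$ suitable colorings separate all of them.

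For each chosen partition, with nonempty blocks $B_1,B_2,\dots$, and each $j\ge2$, consider the pair $(A,A')=(B_1\cup\dots\cup B_{j-1},B_j)$. There are at most $J$ such pairs. We take the following relations, and add to $V_0$ the generators occurring in them.
\begin{itemize}
\item Type I: $[A,\sigma_A(u)]+[A',\sigma_{A'}(u)]-[A\cup A',\sigma_{A\cup A'}(u)]$ for each pair $(A,A')$ and each $u\in F$.
\item Type II: $[B,\sigma_B(u)]-\Bb(u_B)$ for each block $B$ and each $u\in F$ with at most one nonzero coordinate in $B$.
\item Type III: $[[r],0]$.
\end{itemize}
If a partition separates $u\in F$, the relations for $u$ and this partition telescope to give $\Bb(u)\in\Z\cR$. By (\ref{eq:nu}) the image of each relation under $\nu$ is a sum of at most six vectors $\pm\Bb(w)$, $w\in F$. There are at most $5d$ generators, so this is a presentation. Relations of Types II and III have norm at most $2$.

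Fix a pair $(A,A')$ and regard its Type I relations as triples of generators. Two members of a triple determine the third, so distinct triples share at most one generator. Call a set of pairwise disjoint triples \emph{induced} if its union contains no other triple. Let $M$ be a maximal induced set, with union $T$, and let its triples come from cells $u^1,u^2,\ldots\in F$.

We claim that the pairs $(\sigma_A(u^t),\sigma_{A'}(u^t))$, with the weights $\omega_t=f(\Bb(u^t_A))$ and $\omega'_t=f(\Bb(u^t_{A'}))$, form a border tricolored sum-free set. If (\ref{eq:coin}) holds, then
\[
w=u^t_A+u^{t'}_{A'}+u^{t''}_{(A\cup A')^c}
\]
is a cell, and
\[
0\le f(\Bb(w))=\omega_t+\omega'_{t'}-\omega_{t''}-\omega'_{t''}.
\]
In case of equality $w\in F$, and the triple of $w$ is contained in $T$. It then belongs to $M$, which forces $t=t'=t''$. This proves the claim, and so $|T|\le3\bmm(G)$.

A triple which meets $T$ has norm at most $2$ outside $T$. Let $\rho$ be a triple disjoint from $T$. By maximality $T\cup\rho$ contains a triple $\rho'\notin M\cup\{\rho\}$. This triple is not contained in $T$, and it shares at most one generator with $\rho$. Hence it has two generators in $T$ and one in $\rho$. Replace the relation $\rho$ by $\rho-\rho'$. The common generator cancels, so the new relation has norm $2$ outside $T$. Since $\rho'$ meets $T$, it is not replaced, and the lattice $\Z\cR$ is unchanged.

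Doing this for all pairs, we still have a presentation. Deleting the coordinates in the sets $T$ shows that its width is at most $3J\,\bmm(G)$.
\end{proof}

When $r$ and $D(G)$ are both large, we use a different presentation.

\begin{lemma}\label{lem:linear}
Every face containing $0$ has a presentation of width $O(n\log^2d)$.
\end{lemma}

\begin{proof}
A \emph{change} is a triple $\chi=(l,g,h)$ with $l\in[r]$ and $g\ne h$ in $G$. We say that $A\subset[r]$ \emph{compensates} $\chi$ if there are $u,v\in F$ with $u_l=g$ and $v_l=h$ which agree outside $A\cup\{l\}$. This property passes to supersets of $A$, and it does not depend on whether $l\in A$. Let $P_p(\chi)$ be its probability when $A$ contains each index independently with probability $p$.

Put $\kappa=\lceil\log_2(4rn^2)\rceil$ and $p=2^{-1/\kappa}$. Call $\chi$ \emph{free} if $P_p(\chi)\ge1/2$. The intersection of $\kappa$ independent random sets with parameter $p$ is a random set with parameter $1/2$. If it compensates $\chi$, then all $\kappa$ sets do. So a change which is not free satisfies
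\[
P_{1/2}(\chi)\le P_p(\chi)^\kappa\le\frac1{4rn^2}.
\]
There are fewer than $rn^2$ changes. Hence there is a set $B$ such that every change compensated by $B$ or by $B^c$ is free.

For a free change $(l,g,h)$, a random set with parameter $p$ omits $l$ and compensates the change with probability at least $(1-p)/2\ge1/(4\kappa)$. Since $rn^2\exp(-\kappa)<1$, there is a family $\mathcal A$ of at most $4\kappa^2$ sets which contains such a set for every free change. As additional generators we take all $[A,g]$ with $A\in\mathcal A$. The relations are of three kinds.

First, for each free change $\chi=(l,g,h)$ choose $A\in\mathcal A$ which omits $l$ and compensates $\chi$, with cells $u,v$ as in the definition. Take
\[
\rho_\chi=\Bb(v_{\{l\}})-\Bb(u_{\{l\}})+[A,\sigma_A(v)]-[A,\sigma_A(u)].
\]
By (\ref{eq:nu}), $\nu(\rho_\chi)$ is $\Bb(v)-\Bb(u)$ plus four vectors $\pm\Bb(w)$, $w\in F$.

Second, let $u,v\in F$ agree on $B$ or on $B^c$. Then $(l,u_l,v_l)$ is free whenever $u_l\ne v_l$, and we take
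\[
\Bb(v)-\Bb(u)-\sum_{l:\,u_l\ne v_l}\rho_{(l,u_l,v_l)}.
\]
This relation vanishes on $V_0$ and has norm at most $2r$. Its image under $\nu$ is a sum of at most $6r+2$ vectors $\pm\Bb(w)$, $w\in F$.

Third, for each value of $\sigma_B$ on $F$ we choose one cell $v\in F$ with this value and take the relation $\Bb(v)$.

Any $u\in F$ is joined to the chosen cell $v$ with $\sigma_B(v)=\sigma_B(u)$ through $v_B+u_{B^c}\in F$. Hence $\Bb(u)\in\Z\cR$. There are at most $d+4\kappa^2n\le d^4$ generators, so we have a presentation. Delete the additional generators and the relations of the third kind. All remaining vectors have norm at most $2$, so the width is at most $4\kappa^2n+n$.
\end{proof}

Lemmas \ref{lem:pres}, \ref{lem:sumfree} and \ref{lem:linear} prove (\ref{eq:upper}).

\section{Reduction of the dimension of the table}
\label{sec:dim}

It remains to replace $\log d$ by $\log n$ in (\ref{eq:upper}). \citet{mv} proved that $\phi(G,r)$ is eventually constant in $r$. We need a threshold which is polynomial in $n$. We follow their plan of separating frequent from rare entries, balancing the rare entries, and merging two coordinates. Step 2 below replaces their iterated subdivision by a direct count.

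\begin{lemma}\label{lem:dim}
If $r>100n^5$, then $\phi(G,r)\le\max\{2n,\phi(G,r-1)\}$.
\end{lemma}

\begin{proof}
Take two tables in one fiber with sample size $N>\max\{2n,\phi(G,r-1)\}$. We show that they are linked. List their observations as the rows of $N\times r$ arrays $X$ and $Y$. In this proof rows and columns refer to these arrays. Corresponding columns of $X$ and $Y$ agree as multisets. Add a constant to each column so that $0$ is a most common entry in it. All rows then have the same sum $g_0$.

Call $g\ne0$ \emph{frequent} if it occurs at least $9n^2N$ times in $X$, and let $H$ be the subgroup generated by the frequent elements. An entry outside $H$ is \emph{marked}. Each array has fewer than $9n^3N$ marked entries.

\medskip\noindent
{\bf Step 1} (repairing row sums). Fix two columns $l,l'$. Suppose that $X'$ arises from a table in the fiber by permuting entries within columns, that at least $n$ rows are unchanged, and that all row sums of $X'$ lie in $g_0+H$. We claim that some table in the fiber has the same columns $l,l'$ as $X'$ and retains one of the unchanged rows.

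For each $g\ne0$, at most one row holds more than half of the entries $g$. So some unchanged row holds at most half of them for every $g\ne0$. Freeze this row and the columns $l,l'$. From now on we only permute unfrozen entries within columns.

Let $g$ be frequent. There are at least $(9n^2/2-2)N\ge4n^2N$ unfrozen entries $g$, and each unfrozen column has at least $N/n-1\ge N/(2n)$ unfrozen zeros. By averaging, there are unfrozen rows $p,q$ and $2n$ unfrozen columns in which row $p$ has $g$ and row $q$ has $0$.

Let $i\ne j$ be any unfrozen rows. Since $D(G)\le n$, rows $p$ and $i$ have equal sums on some set of more than $n$ of these columns. Exchange them on that set. On this set row $i$ now has $g$, and some other unfrozen row $q'$ has $0$. Exchange rows $q'$ and $j$ on a nonempty subset on which their sums are equal. No row sum has changed so far, and some column has $g$ in row $i$ and $0$ in row $j$. Swapping these two entries transfers $g$ from the sum of row $i$ to that of row $j$.

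The deviations of the row sums from $g_0$ add up to zero, and each is a sum of frequent elements. So repeated transfers remove them, which proves the claim.

\medskip\noindent
{\bf Step 2} (separating the marked entries of two columns). Suppose that one row has at least $n+1$ more marked entries than another. Choose $n$ columns in which only the first of the two rows is marked, and exchange the rows on a nonempty subset with equal sums. This move has degree at most two, and it lowers the sum of squares of the numbers of marked entries in the rows. So we may assume that every row of $X$ and $Y$ has at most $W=10n^3$ marked entries.

For each $a\notin H$, \emph{reserve} the $2nW$ columns in which $a$ occurs most often, and let $t_a$ be its least number of occurrences in one of them. In each array choose a set $Q_a$ consisting of $t_a$ entries $a$ from each of these columns. Thus $|Q_a|=2nWt_a$. Discard a column $l$ in each of the following cases.
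\begin{itemize}
\item It is reserved. There are at most $2n^2W$ such columns.
\item It has more than $N/4$ marked entries. There are at most $4W$ such columns.
\item In $X$ or $Y$, more than a quarter of some $Q_a$ lies in rows which are marked in column $l$. Each row is marked in at most $W$ columns, so there are at most $8nW$ such columns.
\end{itemize}
At most $70n^5$ columns are discarded. Let $l,l'$ be two remaining columns.

Call a row of $X$ a \emph{conflict} if it is marked in both $l$ and $l'$. We treat the conflicts in nondecreasing order of $t_a$, where $a$ is the entry in column $l$. Since $l$ is not reserved, it contains each $a\notin H$ at most $t_a$ times.

For a conflict $i$ with entry $a$, we look for an entry of $Q_a$, in a row $j$ and a column $c$, with three properties: row $j$ was originally unmarked in $l$ and $l'$, row $j$ has not been used for an earlier conflict, and row $i$ is unmarked in column $c$. The first condition excludes at most $nWt_a$ entries. The second excludes fewer than $(n-1)Wt_a$, because there are fewer than $(n-1)t_a$ earlier conflicts. The third excludes at most $Wt_a$. So such an entry exists. Exchange rows $i$ and $j$ in the columns $l$ and $c$:
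\[
\begin{array}{c|cc}&l&c\\ \hline i&a&h\\ j&h'&a\end{array}
\quad\longrightarrow\quad
\begin{array}{c|cc}&l&c\\ \hline i&h'&a\\ j&a&h\end{array}
\qquad(h,h'\in H).
\]
This removes the conflict, creates none, and preserves the row sums modulo $H$. In the end at most $N/2$ rows have changed. By Step 1, $X$ is linked to a table without conflicts. The same holds for $Y$, so we may assume that neither has a conflict.

\medskip\noindent
{\bf Step 3} (merging the two columns). Reorder the rows so that the marked entries of the columns $l,l'$ are the same, and in the same places, in $X$ and $Y$. The unmarked entries of these columns can be brought into agreement by transpositions within the columns. After each transposition we apply Step 1. Hence we may assume that $X$ and $Y$ have identical columns $l$ and $l'$.

Replace these two columns by their sum. Up to the constants added at the start, we get two tables in one fiber for $r-1$. They are linked by Lemma \ref{lem:link}. Every table in that fiber lifts to the original fiber: split the entries of the merged column according to the multiset of pairs in the columns $l,l'$ of $X$. Two lifts of one table are joined by exchanges of pairs with equal sums, which are moves of degree at most two. Two tables with a common row have lifts with a common row. Therefore $X$ and $Y$ are linked.
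\end{proof}

By Lemma \ref{lem:dim}, $\phi(G,r)\le\max\{2n,\phi(G,r')\}$ with $r'=\min\{r,100n^5\}$. For $r'$ we have $\log d=O(\log n)$, so (\ref{eq:upper}) gives the upper bounds of Theorem \ref{thm:bounds}. This completes its proof.

\section{Examples}
\label{sec:ex}

\begin{example}
For cyclic categories, (\ref{eq:easy}) and Lemma \ref{lem:border} give $m(\Z_n)=n^{1-o(1)}$. Hence
\[
\log\phi(\Z_n,3)=n^{1+o(1)},\qquad\log\phi(\Z_n)=n^{1+o(1)}.
\]
\end{example}

\begin{example}
Fix a prime power $q$ and let
\[
\theta_q=\min_{x>0}\,(1+x+\dots+x^{q-1})\,x^{-(q-1)/3}.
\]
Then $m(\Z_q^k)\le3\theta_q^k$ \cite[Theorem 4.14]{bcc}, and $m(\Z_q^k)\ge\theta_q^{k-o(k)}$ by \citet[Theorem 2]{kss} together with \citet{peb}. Theorem \ref{thm:main} gives
\[
\lim_{k\to\infty}\bigl(\log\phi(\Z_q^k,3)\bigr)^{1/k}=\lim_{k\to\infty}\bigl(\log\phi(\Z_q^k)\bigr)^{1/k}=\theta_q .
\]
Here $\theta_2=3/2^{2/3}=1.889\ldots$ and $\theta_3=2.755\ldots$. In terms of the number $n$ of categories, the required degree is $\exp(n^{0.918\ldots+o(1)})$ for $q=2$ and $\exp(n^{0.922\ldots+o(1)})$ for $q=3$. The two-way models for $\Z_2^k$ and $\Z_{2^k}$ have the same numbers of cells and parameters, but for large $k$ the first needs moves of far smaller degree.
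\end{example}

\begin{example}
For groups of exponent at most a fixed $e$, \citet[Theorem A]{bcc} gives $m(G)\le3n^{1-0.028/e}$. Hence $\log\phi(G)\le n^{1-0.028/e+o(1)}$. Phylogenetic complexity is therefore subexponential in the order on every family of abelian groups of bounded exponent.
\end{example}

\section{Concluding remarks}
\label{sec:remarks}

We have determined $\log\log\phi(G,r)$ asymptotically for all finite abelian groups when $r$ is fixed, and uniformly in $r$ for groups of small exponent or small rank. For the latter groups Theorem \ref{thm:main} gives
\[
\log\phi(G)=(\log\phi(G,3))^{1+o(1)}.
\]
This is a weak asymptotic form of the conjecture of Micha{\l}ek that $\phi(G,r)$ does not depend on $r\ge3$ when $|G|\ge3$ \cite[Conjecture 4.3]{mv}.

We have not determined the growth of $\phi(G)$ when the exponent and the rank are both large, as for $\Z_2^k\times\Z_p$ with $p$ close to $2^k$. There our bounds place $\log\phi(G)$ between $m(G)^{1-o(1)}$ and $O(n\log^3n)$. We expect the lower bound to be the correct one.

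Our results concern the worst fiber for large $n$. The constants are large, and the fiber of Section \ref{sec:lower} has many zero marginals. For applications it would be useful to know which degree suffices when all the marginals are positive and of comparable size.

\begin{thebibliography}{99}

\bibitem[Alford et~al.(1994)]{agp}
W.~R. Alford, A.~Granville, and C.~Pomerance.
\newblock There are infinitely many Carmichael numbers.
\newblock \emph{Ann. of Math.}, 139:703--722, 1994.

\bibitem[Alon et~al.(1995)]{ayz}
N.~Alon, R.~Yuster, and U.~Zwick.
\newblock Color-coding.
\newblock \emph{J. ACM}, 42:844--856, 1995.

\bibitem[Blasiak et~al.(2017)]{bcc}
J.~Blasiak, T.~Church, H.~Cohn, J.~A. Grochow, E.~Naslund, W.~F. Sawin, and C.~Umans.
\newblock On cap sets and the group-theoretic approach to matrix multiplication.
\newblock \emph{Discrete Analysis}, 2017. arXiv:1605.06702.

\bibitem[Croot et~al.(2017)]{clp}
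E.~Croot, V.~F. Lev, and P.~P. Pach.
\newblock Progression-free sets in $\Z_4^n$ are exponentially small.
\newblock \emph{Ann. of Math.}, 185:331--337, 2017.

\bibitem[De~Loera and Onn(2006)]{do}
J.~A. De~Loera and S.~Onn.
\newblock Markov bases of three-way tables are arbitrarily complicated.
\newblock \emph{J. Symbolic Comput.}, 41:173--181, 2006.

\bibitem[Diaconis and Sturmfels(1998)]{ds}
P.~Diaconis and B.~Sturmfels.
\newblock Algebraic algorithms for sampling from conditional distributions.
\newblock \emph{Ann. Statist.}, 26:363--397, 1998.

\bibitem[Ellenberg and Gijswijt(2017)]{eg}
J.~S. Ellenberg and D.~Gijswijt.
\newblock On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression.
\newblock \emph{Ann. of Math.}, 185:339--343, 2017.

\bibitem[Goodman(1972)]{goodman}
L.~A. Goodman.
\newblock Some multiplicative models for the analysis of cross classified data.
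\newblock In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 649--696, 1972.

\bibitem[Hara et~al.(2007)]{subtable}
H.~Hara, A.~Takemura, and R.~Yoshida.
\newblock Markov bases for two-way subtable sum problems, 2007.
\newblock arXiv:0708.2312.

\bibitem[Hara et~al.(2008)]{hty}
H.~Hara, A.~Takemura, and R.~Yoshida.
\newblock A Markov basis for conditional test of common diagonal effect in quasi-independence model for square contingency tables, 2008.
\newblock arXiv:0802.2603.

\bibitem[Kleinberg et~al.(2018)]{kss}
R.~Kleinberg, W.~Sawin, and D.~E. Speyer.
\newblock The growth rate of tri-colored sum-free sets.
\newblock \emph{Discrete Analysis}, 2018. arXiv:1607.00047.

\bibitem[Micha{\l}ek(2013)]{m13}
M.~Micha{\l}ek.
\newblock Constructive degree bounds for group-based models.
\newblock \emph{J. Combin. Theory Ser. A}, 120, 2013. arXiv:1207.0930.

\bibitem[Micha{\l}ek(2017)]{m17}
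M.~Micha{\l}ek.
\newblock Finite phylogenetic complexity of $\Z_p$ and invariants for $\Z_3$.
\newblock \emph{European J. Combin.}, 59, 2017. arXiv:1508.04177.

\bibitem[Micha{\l}ek and Ventura(2017)]{mv}
M.~Micha{\l}ek and E.~Ventura.
\newblock Finite phylogenetic complexity and combinatorics of tables.
\newblock \emph{Algebra Number Theory}, 11, 2017. arXiv:1606.07263.

\bibitem[Micha{\l}ek and Ventura(2019)]{mv19}
M.~Micha{\l}ek and E.~Ventura.
\newblock Phylogenetic complexity of the Kimura 3-parameter model.
\newblock \emph{Adv. Math.}, 343, 2019. arXiv:1704.02584.

\bibitem[Ogawa and Takemura(2011)]{ot}
M.~Ogawa and A.~Takemura.
\newblock Markov bases for typical block effect models of two-way contingency tables, 2011.
\newblock arXiv:1112.4310.

\bibitem[Pebody(2018)]{peb}
L.~Pebody.
\newblock Proof of a conjecture of Kleinberg--Sawin--Speyer.
\newblock \emph{Discrete Analysis}, 2018.

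\bibitem[Sturmfels(1996)]{st}
B.~Sturmfels.
\newblock \emph{Gr\"obner Bases and Convex Polytopes}.
\newblock American Mathematical Society, Providence, RI, 1996.

\bibitem[Sturmfels and Sullivant(2005)]{ss}
B.~Sturmfels and S.~Sullivant.
\newblock Toric ideals of phylogenetic invariants.
\newblock \emph{J. Comput. Biol.}, 12, 2005. arXiv:q-bio/0402015.

\end{thebibliography}
\end{document}
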